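\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title[Exact thresholds for the generalized Newton method]{Exact thresholds for finite termination of the generalized Newton method for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65H10; Secondary 90C33}

\keywords{Absolute value equation; Generalized Newton method; Finite termination; Cycling; Spectral radius.}

\begin{abstract}
Let $A$ be a nonsingular matrix of order $n\ge 2$. The generalized Newton method (GNM) for $Ax-|x|=b$ is known to converge globally when $\rho(|A^{-1}|)<1/2$. We find the best constant in this condition for every $n$. GNM reaches the solution in at most $n+1$ iterations if $\rho(|A^{-1}|)$ is less than the positive root of $r+r^2+\cdots+r^{n-1}=1$, and no larger bound guarantees convergence. More generally, we find the exact threshold when the diagonal entries of $A^{-1}$ have modulus at least $\theta\in[0,1)$. It decreases to $1-(1-\theta)^2/2$ as $n\to\infty$. The threshold for order $p$ is also the exact threshold for cycles of length $p$ in every order $n\ge p$. When $A^{-1}$ is strictly diagonally dominant by rows, we improve the known bound $\|A^{-1}\|_\infty\le 2/3$ to $\|A^{-1}\|_\infty\le 2\sqrt2-2$, which is the best bound independent of $n$.
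\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

Given $A\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the absolute value equation (AVE) asks for a vector $x$ such that
\begin{equation}\label{AVE}
Ax-|x|=b.
\end{equation}
It is closely related to the linear complementarity problem \cite{MM06}; see \cite{HMHKP24} for a survey. Mangasarian \cite{M09} proposed to solve it by the generalized Newton method (GNM)
\begin{equation}\label{GNM}
x^{i+1}=(A-D(x^i))^{-1}b,\quad i=0,1,\ldots,
\end{equation}
where $D(x)={\rm diag}({\rm sign}(x))$ and ${\rm sign}(0)=0$. Only finitely many matrices $D(x)$ exist. Hence a well-defined GNM sequence either reaches a solution or enters a cycle.

GNM converges for all $b$ and $x^0$ if $\|A^{-1}\|_2<1/3$ \cite{BFP16}, and Guo \cite{G24} proved the same for $\rho(|A^{-1}|)<1/3$. Stronger results are available for the equivalent equation $x-S|x|=c$, where $S=A^{-1}$ and $c=A^{-1}b$. Griewank, Bernt, Radons and Streubel \cite[Section 7]{GBRS15} proved finite termination for $\rho(|S|)<1/2$, and for $\rho(|S|)=1/2$ with $S$ irreducible. They also found cycles with $\rho(|S|)=1/2+2^{-n}$ for $n\ge 3$. Radons and Rump \cite[Theorem 5.1]{RR22} give the bound of $n+1$ iterations under several conditions. These include $\|S\|_\infty<1/2$, as well as $\|S\|_\infty\le 2/3$ for strictly diagonally dominant $S$. For $\|S\|_\infty<1$, Chen and Xia \cite{CX26} recently obtained a bound for a different method, which changes one sign at a time.

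In this paper we determine the exact range of $\rho(|A^{-1}|)$ in which GNM is guaranteed to converge. For $0\le\theta<1$ and an integer $m\ge2$, let $r_m(\theta)$ be the unique root $r>\theta$ of
\begin{equation}\label{root}
\varphi_m(r):=\frac{r-\theta}{1-\theta}\sum_{k=0}^{m-2}\left(\frac{r-\theta}{1+\theta}\right)^k=1.
\end{equation}
Suppose that all diagonal entries of $A^{-1}$ have modulus at least $\theta$, which is no restriction when $\theta=0$. We show that GNM terminates in at most $n+1$ iterations if $\rho(|A^{-1}|)<r_n(\theta)$. We also show that, whatever $n$ is, GNM has no cycle of length $2,\ldots,p$ if $\rho(|A^{-1}|)<r_p(\theta)$. Neither bound can be increased (the second for $p\le n$).

For $\theta=0$ this closes the gap between $1/2$ and $1/2+2^{-n}$ left in \cite{GBRS15}. For $\theta>0$ the gain over $1/2$ does not vanish as $n$ grows, since $r_n(\theta)>1-(1-\theta)^2/2$. We also give an $M$-matrix condition that treats the diagonal entries individually. It raises the constant $2/3$ of \cite{RR22} to $2\sqrt2-2$.

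As in \cite{GBRS15,RR22}, we count iterations by showing that the signs become fixed one after another. In those papers the next sign to be fixed belongs to a largest component of a right-hand side, and that rule can fail just above $1/2$ even for $n=2$ \cite[Section 6]{RR22}. We instead compare several Newton points simultaneously, using a chain of seminorms.

{\bf Notation.}
Absolute values and inequalities for vectors and matrices are taken entrywise. We write $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the vector of ones, and $(D)_j$ for entry $(j,j)$ of a diagonal matrix $D$. Throughout, $n\ge2$, $A$ is nonsingular, $S=[s_{jl}]=A^{-1}$ and $c=A^{-1}b$. The set of diagonal matrices $D$ with $|D|\le I$ is denoted by $\mathcal D$.

\section{Preliminaries}
\label{sec2}

A $Z$-matrix is a real square matrix with no positive off-diagonal entry. It is a nonsingular $M$-matrix if it equals $rI-B$ with $B\ge0$ and $r>\rho(B)$. The following facts are standard.

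\begin{lem}\cite[Chapters 2 and 6]{BP94}\label{PF}
If $|Y|\le B$, then $\rho(Y)\le\rho(B)$. If $B\ge0$, then $\rho(B)<r$ if and only if $Bv<rv$ for some $v>0$. Equivalently, a $Z$-matrix $M$ is a nonsingular $M$-matrix if and only if $Mv>0$ for some $v>0$.
\end{lem}

Suppose $\rho(|S|)<1$. Then \eqref{AVE} has a unique solution $x^*$ \cite{RHF14}. By Lemma \ref{PF}, $A-D=A(I-SD)$ is nonsingular for every $D\in\mathcal D$. Thus $X(D)=(A-D)^{-1}b$ is a continuous function on $\mathcal D$, and
\begin{equation}\label{XD}
X(D)=c+SDX(D).
\end{equation}
GNM reads $x^{i+1}=X(D(x^i))$, and its only fixed point is $x^*$. We say that it \emph{terminates in at most $k$ iterations} if $x^k=x^*$. A \emph{cycle of length $p$} consists of $p$ distinct consecutive iterates, the last of which is followed by the first.

The function $\varphi_m$ in \eqref{root} increases strictly from $0$ to $\infty$ on $[\theta,\infty)$, so $r_m(\theta)$ is well defined.

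\begin{lem}\label{rm}
For $0\le\theta<1$ we have $1=r_2(\theta)>r_3(\theta)>\cdots$ and
$$
\lim_{m\to\infty}r_m(\theta)=r_\infty(\theta):=\theta+\frac{1-\theta^2}{2}=1-\frac{(1-\theta)^2}{2}.
$$
\end{lem}

\begin{proof}
We have $\varphi_2(1)=1$, and $\varphi_m(r)$ is strictly increasing in $m$ for $r>\theta$. This gives the first claim. For $\theta<r<1$, put $\alpha=(r-\theta)/(1+\theta)$ and $\beta=(r-\theta)/(1-\theta)$. Then $\varphi_m(r)\to\beta/(1-\alpha)$. This limit exceeds $1$ exactly when $\alpha+\beta=2(r-\theta)/(1-\theta^2)>1$, that is, when $r>r_\infty(\theta)$.
\end{proof}

We now introduce the seminorms. For $z\in\mathbb{R}^m$, $m\ge2$, and $k\ge1$, let
$$
\mu_k(z)=\max\Big\{\Big|\sum_{q\in K}(z_q-z_t)\Big| : 1\le t\le m,\ K\subseteq\{1,\ldots,m\},\ |K|\le k\Big\}.
$$
Each $\mu_k$ is a seminorm that vanishes on constant vectors, and $\mu_1(z)=\max_tz_t-\min_tz_t$. The index $t$ can always be removed from $K$. We therefore have
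\begin{equation}\label{mu}
\mu_k\le\mu_{k+1},\qquad \mu_k\le k\mu_1,\qquad \mu_k=\mu_{m-1}\ \ (k\ge m-1).
\end{equation}
The next estimate is our main tool.

\begin{lem}\label{key}
Let $0\le\alpha\le\beta$ and $z\in\mathbb{R}^m$. Let $y_t=e_tz_t$, where $e_1,\ldots,e_m$ all lie in $[-\alpha,\beta]$ or all lie in $[-\beta,\alpha]$. If $e_1=\cdots=e_m$, or if $\min_tz_t\le0\le\max_tz_t$, then
\begin{equation}\label{keyineq}
\mu_k(y)\le k\beta\mu_1(z)+\alpha\big(\mu_{k+1}(z)-\mu_1(z)\big)\quad\text{for all } k\ge1.
\end{equation}
\end{lem}

\begin{proof}
Since $\mu_k(-y)=\mu_k(y)$, we may assume that $e_t\in[-\alpha,\beta]$ for all $t$. If the $e_t$ are equal, then $\mu_k(y)\le\beta\mu_k(z)\le k\beta\mu_1(z)$, and \eqref{keyineq} follows.

Now let $u=\max_tz_t\ge0$ and $w=-\min_tz_t\ge0$, so that $\mu_1(z)=u+w$. We first show that every nonempty $L\subseteq\{1,\ldots,m\}$ satisfies
\begin{equation}\label{abs}
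\sum_{q\in L}|z_q|\le\mu_{|L|}(z).
\end{equation}
Let $L_+=\{q\in L:z_q\ge0\}$ and $L_-=L\setminus L_+$. If $|L_+|\ge|L_-|$, the sum in \eqref{abs} is at most $\sum_{q\in L_+}(z_q+w)$. Otherwise it is at most $\sum_{q\in L_-}(u-z_q)$. Both $-w$ and $u$ are components of $z$, so \eqref{abs} holds in either case.

By considering the two possible signs of $z_q$, we find that for every $q$
$$
y_q\le\alpha|z_q|+(\beta-\alpha)u,\qquad -y_q\le\alpha|z_q|+(\beta-\alpha)w.
$$
Take $t\notin K$ and $|K|=i$ with $1\le i\le k$. Using \eqref{abs} and $|z_t|\le\mu_1(z)$, we get
\begin{align*}
\sum_{q\in K}(y_q-y_t)
&\le\alpha\sum_{q\in K\cup\{t\}}|z_q|+(i-1)\alpha|z_t|+i(\beta-\alpha)(u+w)\\
&\le\alpha\mu_{i+1}(z)+(i\beta-\alpha)\mu_1(z).
\end{align*}
The last expression is nondecreasing in $i$, and for $i=k$ it is the right-hand side of \eqref{keyineq}. Replacing $z$ by $-z$ gives the same bound for $-\sum_{q\in K}(y_q-y_t)$.
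\end{proof}

\section{Finite termination and absence of cycles}
\label{sec3}

We first reduce both questions to a property of the map $X$. Assume $\rho(|S|)<1$. We call a list $D_1,\ldots,D_m\in\mathcal D$ \emph{balanced} if each index $j$ satisfies at least one of the following conditions:
\begin{enumerate}
\item[(i)] $(D_1)_j=\cdots=(D_m)_j$;
\item[(ii)] $\min_tX_j(D_t)\le0\le\max_tX_j(D_t)$.
\end{enumerate}
We say that \emph{property $(P_m)$} holds if $X(D_1)=\cdots=X(D_m)$ for every balanced list of length $m$. Repetitions are allowed, so $(P_m)$ covers all shorter lists as well.

\begin{prop}\label{reduce}
Suppose that $\rho(|A^{-1}|)<1$.
\begin{enumerate}
\item[(a)] If $(P_n)$ holds, then GNM terminates in at most $n+1$ iterations for every $x^0$.
\item[(b)] If $(P_p)$ holds, then GNM has no cycle of length $2,\ldots,p$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By a face we mean a set
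$$
\mathcal F=\{D\in\mathcal D:(D)_j=\varepsilon_j\text{ for all }j\in J\},
$$
where $J\subseteq\{1,\ldots,n\}$ and $\varepsilon_j=\pm1$. We claim that either $X$ is constant on $\mathcal F$, or there is $j\notin J$ such that $X_j$ has no zero on $\mathcal F$.

This is clear if $|J|=n$. Let $|J|<n$, and suppose that for each $j\notin J$ there is $D_j\in\mathcal F$ with $X_j(D_j)=0$. These matrices form a balanced list of length at most $n$. By $(P_n)$, the vectors $X(D_j)$ are all equal to one vector $\bar x$, and then $\bar x_j=0$ for all $j\notin J$. Hence $D\bar x$ is the same for all $D\in\mathcal F$. So $(A-D)\bar x=b$ for all $D\in\mathcal F$, which proves the claim.

Starting from $\mathcal F_0=\mathcal D$, we construct faces $\mathcal F_k$ with $k$ fixed entries such that $D(x^i)\in\mathcal F_k$ for all $i\ge k$. If $X$ is constant on $\mathcal F_k$, then $x^{k+2}=x^{k+1}$, so $x^{k+1}=x^*$ and we stop. Otherwise some $X_j$, with $j$ not yet fixed, has no zero on the convex set $\mathcal F_k$. It therefore has a constant sign $\varepsilon_j$ there, and ${\rm sign}(x^i_j)=\varepsilon_j$ for all $i\ge k+1$. We obtain $\mathcal F_{k+1}$ by adding the constraint $(D)_j=\varepsilon_j$. The construction stops at some $k\le n$.

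(b) Let $x^1,\ldots,x^m$ be a cycle with $m\le p$, and put $D_t=D(x^t)$. The vectors $X(D_t)$ are the points of the cycle. If (ii) fails for an index $j$, then $x^1_j,\ldots,x^m_j$ are all positive or all negative, so (i) holds. The list is thus balanced, and $(P_p)$ gives $m=1$.
\end{proof}

Next we give two sufficient conditions for $(P_m)$.

\begin{prop}\label{crit}
Suppose that a vector $v>0$ and numbers $\sigma_j>0$ satisfy
\begin{equation}\label{rows}
\sum_{l\ne j}|s_{jl}|v_l\le\sigma_jv_j,\qquad |s_{jj}|+\sigma_j<1\qquad(j=1,\ldots,n).
\end{equation}
Put
$$
\alpha_j=\frac{\sigma_j}{1+|s_{jj}|},\quad \beta_j=\frac{\sigma_j}{1-|s_{jj}|},\quad \alpha=\max_j\alpha_j,\quad\beta=\max_j\beta_j.
$$
Then $\rho(|S|)<1$. Moreover, for $m\ge2$, property $(P_m)$ holds for every $b$ under either of the following conditions:
\begin{enumerate}
\item[(a)] $\beta(1+\alpha+\cdots+\alpha^{m-2})<1$;
\item[(b)] $\alpha_j+\beta_j<1$ for all $j$.
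\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{rows} we have $|S|v<v$, so $\rho(|S|)<1$. We also have $\alpha\le\beta<1$. Let $V={\rm diag}(v)$. Replacing $A$ and $b$ by $V^{-1}AV$ and $V^{-1}b$ changes $X(D)$ into $V^{-1}X(D)$ and keeps the diagonal of $S$. So we may assume $v=\mathbf 1$.

Let $D_1,\ldots,D_m$ be balanced. For each $j$, define vectors $y^{(j)},z^{(j)}\in\mathbb{R}^m$ by
$$
y^{(j)}_t=(D_t)_jX_j(D_t),\qquad z^{(j)}_t=\frac{1-s_{jj}(D_t)_j}{\sigma_j}X_j(D_t).
$$
Note that $z^{(j)}_t$ has the same sign as $X_j(D_t)$. Row $j$ of \eqref{XD} becomes
\begin{equation}\label{zy}
z^{(j)}=\frac{c_j}{\sigma_j}\mathbf 1+\sum_{l\ne j}\frac{s_{jl}}{\sigma_j}y^{(l)},
\quad\text{where}\quad\sum_{l\ne j}\frac{|s_{jl}|}{\sigma_j}\le1.
\end{equation}
On the other hand,
$$
y^{(j)}_t=e^{(j)}_tz^{(j)}_t,\qquad e^{(j)}_t=\frac{\sigma_j(D_t)_j}{1-s_{jj}(D_t)_j}.
$$
The function $d\mapsto d/(1-s_{jj}d)$ is increasing on $[-1,1]$. Hence $e^{(j)}_t\in[-\alpha_j,\beta_j]$ if $s_{jj}\ge0$, and $e^{(j)}_t\in[-\beta_j,\alpha_j]$ if $s_{jj}<0$. In case (i), $e^{(j)}_t$ is independent of $t$. In case (ii), $\min_tz^{(j)}_t\le0\le\max_tz^{(j)}_t$. So Lemma \ref{key} applies for every $j$.

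Put $Z_k=\max_j\mu_k(z^{(j)})$. These numbers inherit the relations \eqref{mu}. From \eqref{zy} we have $Z_k\le\max_j\mu_k(y^{(j)})$. Lemma \ref{key} and $k\beta_j\ge\alpha_j$ then give
\begin{equation}\label{rec}
Z_k\le\max_j\big\{k\beta_jZ_1+\alpha_j(Z_{k+1}-Z_1)\big\},\qquad k\ge1.
\end{equation}
We show that $Z_1=0$.

Suppose (a) holds. Since $Z_{k+1}\ge Z_1$, we may replace $\alpha_j,\beta_j$ in \eqref{rec} by $\alpha,\beta$. Since $Z_k=Z_{m-1}$ for $k\ge m-1$, it follows that
$$
Z_k\le\big(\min\{k,m-1\}\beta-\alpha\big)Z_1+\alpha Z_{k+1}\quad\text{for all }k\ge1.
$$
The sequence $Z_k$ is bounded and $\alpha<1$, so repeated substitution yields
$$
Z_1\le Z_1\sum_{k=1}^\infty\alpha^{k-1}\big(\min\{k,m-1\}\beta-\alpha\big)
=\frac{\beta(1+\alpha+\cdots+\alpha^{m-2})-\alpha}{1-\alpha}\,Z_1.
$$
Here we used
$$
\sum_{k=1}^\infty\alpha^{k-1}\min\{k,m-1\}=\sum_{i=1}^{m-1}\sum_{k=i}^\infty\alpha^{k-1}=\frac{1+\alpha+\cdots+\alpha^{m-2}}{1-\alpha}.
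$$
By (a), the coefficient of $Z_1$ is less than $1$. So $Z_1=0$.

Suppose (b) holds. Taking $k=1$ in \eqref{rec} and using $Z_2\le2Z_1$, we get $Z_1\le\max_j(\alpha_j+\beta_j)Z_1$. Again $Z_1=0$.

Thus every $z^{(j)}$ is a constant vector. In case (i) this means that $X_j(D_t)$ is independent of $t$. In case (ii) it means that $z^{(j)}=0$, so $X_j(D_t)=0$ for all $t$.
\end{proof}

We are ready for the main result.

\begin{thm}\label{main}
Let $0\le\theta<1$, and suppose that every diagonal entry of $A^{-1}$ has modulus at least $\theta$.
\begin{enumerate}
\item[(a)] If $\rho(|A^{-1}|)<r_n(\theta)$, then for all $b$ and $x^0$, GNM \eqref{GNM} is well defined and reaches the unique solution of \eqref{AVE} in at most $n+1$ iterations.
\item[(b)] If $p\ge2$ and $\rho(|A^{-1}|)<r_p(\theta)$, then for all $b$, GNM is well defined and has no cycle of length $2,\ldots,p$.
\end{enumerate}
\end{thm}

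\begin{proof}
Let $m=n$ in (a) and $m=p$ in (b). Choose $r$ with $\rho(|S|)<r<r_m(\theta)$. By Lemma \ref{PF} there is $v>0$ with $|S|v<rv$. In particular, $\theta\le|s_{jj}|<r<1$, and \eqref{rows} holds with $\sigma_j=r-|s_{jj}|$. Because $r<1$, both $(r-\tau)/(1+\tau)$ and $(r-\tau)/(1-\tau)$ are decreasing functions of $\tau\in[0,r]$. Therefore
$$
\alpha\le\frac{r-\theta}{1+\theta},\qquad\beta\le\frac{r-\theta}{1-\theta},
$$
and $\beta(1+\alpha+\cdots+\alpha^{m-2})\le\varphi_m(r)<1$. Proposition \ref{crit}(a) gives $(P_m)$, and Proposition \ref{reduce} completes the proof.
\end{proof}

Taking $\theta=0$, or using Lemma \ref{rm}, we obtain two simpler statements.

\begin{cor}\label{simple}
Let $\rho=\rho(|A^{-1}|)$ and $\theta=\min_j|s_{jj}|$. GNM terminates in at most $n+1$ iterations, for all $b$ and $x^0$, if
$$
\rho+\rho^2+\cdots+\rho^{n-1}<1,
$$
and also if $\theta<1$ and $\rho\le1-(1-\theta)^2/2$.
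\end{cor}

Some values of $r_m(\theta)$, rounded to three decimals, are given below.
$$
\begin{array}{c|ccccc}
 & m=2 & m=3 & m=4 & m=5 & m=\infty\\ \hline
\theta=0 & 1 & 0.618 & 0.544 & 0.519 & 0.500\\
\theta=1/4 & 1 & 0.777 & 0.737 & 0.725 & 0.719\\
\theta=1/2 & 1 & 0.896 & 0.880 & 0.876 & 0.875
\end{array}
$$
For instance, a cycle of length $3$ requires $\rho(|A^{-1}|)\ge(\sqrt5-1)/2$, however large $n$ is.

\begin{remark}
The value $r_2(\theta)=1$ agrees with known results for $n=2$ \cite{BG12}, \cite[Section 6]{RR22} and for cycles of length two \cite{BG13}. The number $r=r_n(0)$ satisfies $2r=1+r^n$, so it exceeds $1/2$ by only about $2^{-n-1}$ for large $n$. We will see that no more is possible without further information on $A$.
\end{remark}

\begin{remark}
The proofs allow any value in $[-1,1]$ for ${\rm sign}(0)$, including the value $1$ used in \cite{RR22}. They depend on $A$ and $b$ only through \eqref{XD}. Hence Theorem \ref{main} also holds for the iteration $x^{i+1}=(A-BD(x^i))^{-1}b$ for $Ax-B|x|=b$, with $A^{-1}B$ in place of $A^{-1}$.
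\end{remark}

\begin{example}
Let $A={\rm tridiag}(1,10/3,1)$. Changing the signs of every second row and column turns $A$ into the nonsingular $M$-matrix $K={\rm tridiag}(-1,10/3,-1)$. So $|A^{-1}|=K^{-1}$ and
$$
\|A^{-1}\|_2=\rho(|A^{-1}|)=\Big(\frac{10}{3}-2\cos\frac{\pi}{n+1}\Big)^{-1}<\frac34.
$$
For $n\ge7$ this number exceeds $2/3$, so none of the conditions for GNM quoted in Section \ref{sec1} from earlier work is satisfied. The Neumann series shows that the diagonal entries of $K^{-1}$ are at least $0.3$, and $r_\infty(0.3)=0.755$. By Theorem \ref{main}, GNM terminates in at most $n+1$ iterations for all $n$, $b$ and $x^0$.
\end{example}

\section{Sharpness of the thresholds}
\label{sec4}

We now show that both parts of Theorem \ref{main} are best possible. For $\theta=0$ we use the cyclic matrix of \cite[Section 7]{GBRS15}. For $\theta>0$ we add a diagonal term to it.

\begin{thm}\label{sharp}
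Let $0\le\theta<1$, $2\le p\le n$ and $r>r_p(\theta)$. Then there are a nonsingular $A\in\mathbb{R}^{n\times n}$ and vectors $b,x^0$ such that
$$
\min_j|s_{jj}|=\theta,\qquad\rho(|A^{-1}|)=\|A^{-1}\|_\infty<r,
$$
and GNM started at $x^0$ is well defined and enters a cycle of length $p$.
\end{thm}

\begin{proof}
First let $n=p$. Let $C$ be the cyclic shift, given by $(Cx)_1=x_p$ and $(Cx)_j=x_{j-1}$ for $j\ge2$. Take $\rho$ with $r_p(\theta)<\rho<r$ and $\rho\ne2\theta$, and put
\begin{equation}\label{cyc}
S=(\rho-\theta)C-\theta I.
\end{equation}
The eigenvalues of $(\rho-\theta)C$ have modulus $\rho-\theta\ne\theta$, so $S$ is nonsingular. All row sums of $|S|$ equal $\rho$. Let $A=S^{-1}$ and $b=A\mathbf 1$, and let $E_t$ be the diagonal matrix with $-1$ in position $t$ and $1$ elsewhere.

Consider the system $(A-E_p)x=b$, that is, $x=\mathbf 1+SE_px$. Put
$$
z_j=(1+\theta(E_p)_j)x_j,\qquad\alpha=\frac{\rho-\theta}{1+\theta},\qquad\beta=\frac{\rho-\theta}{1-\theta}.
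$$
Then $z_j$ and $x_j$ have the same sign, and the system becomes
$$
z_1=1-\beta z_p,\qquad z_j=1+\alpha z_{j-1}\quad(2\le j\le p).
$$
It has exactly one solution, for which
$$
z_1=\frac{1-\beta(1+\alpha+\cdots+\alpha^{p-2})}{1+\beta\alpha^{p-1}}=\frac{1-\varphi_p(\rho)}{1+\beta\alpha^{p-1}}<0.
$$
As $\rho$ decreases to $r_p(\theta)$, $z_1$ tends to $0$. We may therefore choose $\rho$ so that $z_2=1+\alpha z_1>0$. Then $z_2,\ldots,z_p$ are all positive, and $D(x)=E_1$.

Now $C$ commutes with $A$, $Cb=b$, and $CE_tC^{-1}=E_{t+1}$, with indices taken modulo $p$. So each $A-E_t$ is nonsingular, and $D(x^i)=E_t$ implies $D(x^{i+1})=E_{t+1}$. Any $x^0$ with $D(x^0)=E_p$ thus leads to a cycle of length $p$.

For $n>p$, use the block diagonal matrix with blocks $A$ and $\rho^{-1}I$, and extend $b$ and $x^0$ by zeros. The new components of the iterates remain zero.
\end{proof}

When $p\ge3$, we have $r_p(\theta)<1$ and may take $r\le1$. The cycle then occurs for an AVE with a unique solution.

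\begin{example}
Take $n=3$ and
$$
A^{-1}=\left[\begin{array}{rrr}-0.5&0&0.4\\0.4&-0.5&0\\0&0.4&-0.5\end{array}\right],\qquad A^{-1}b=1189\cdot\mathbf 1.
$$
Here $\rho(|A^{-1}|)=0.9$, while $r_3(1/2)=(\sqrt{21}-1)/4=0.8956\ldots$. GNM has the cycle
$$
\left[\begin{array}{r}-10\\790\\3010\end{array}\right]\longrightarrow
\left[\begin{array}{r}3010\\-10\\790\end{array}\right]\longrightarrow
\left[\begin{array}{r}790\\3010\\-10\end{array}\right]\longrightarrow
\left[\begin{array}{r}-10\\790\\3010\end{array}\right].
$$
If $0.4$ is replaced by $0.395$, then GNM terminates in at most $4$ iterations for all $b$ and $x^0$.
\end{example}

\section{An $M$-matrix condition}
\label{sec5}

Theorem \ref{main} uses only the smallest diagonal entry of $|A^{-1}|$. To use all of them, write $|A^{-1}|=\Theta+N$, where $\Theta$ is diagonal and $N$ has zero diagonal. The condition $\rho(|A^{-1}|)<1/2$ says that $I-2\Theta-2N$ is a nonsingular $M$-matrix. It turns out that $2\Theta$ can be replaced by $\Theta^2$.

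\begin{thm}\label{Mthm}
If $I-\Theta^2-2N$ is a nonsingular $M$-matrix, then for all $b$ and $x^0$, GNM is well defined and reaches the unique solution of \eqref{AVE} in at most $n+1$ iterations.
\end{thm}

\begin{proof}
By Lemma \ref{PF} there is $v>0$ with $2(Nv)_j<(1-s_{jj}^2)v_j$ for all $j$. In particular, $|s_{jj}|<1$. Choose $\sigma_j$ such that
$$
\frac{(Nv)_j}{v_j}<\sigma_j<\frac{1-s_{jj}^2}{2}.
$$
Then \eqref{rows} holds, because $(1-s_{jj}^2)/2<1-|s_{jj}|$. Moreover, $\alpha_j+\beta_j=2\sigma_j/(1-s_{jj}^2)<1$. The result follows from Propositions \ref{crit}(b) and \ref{reduce}(a).
\end{proof}

As an application, we find the best constant for the diagonally dominant case of \cite[Theorem 5.1]{RR22}.

\begin{cor}\label{dd}
Suppose that $A^{-1}$ is strictly diagonally dominant by rows and $\|A^{-1}\|_\infty\le2\sqrt2-2=0.828\ldots$. Then GNM terminates in at most $n+1$ iterations for all $b$ and $x^0$. If $2\sqrt2-2$ is replaced by any larger constant, then GNM can cycle for all sufficiently large $n$.
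\end{cor}

\begin{proof}
Let $\tau=\sqrt2-1$, so that $\tau^2+2\tau=1$. Put $\theta_j=|s_{jj}|$ and $\nu_j=(N\mathbf 1)_j$. By assumption, $\nu_j<\theta_j$ and $\theta_j+\nu_j\le2\tau<1$. If $\theta_j\le\tau$, then $\theta_j^2+2\nu_j<\tau^2+2\tau=1$. If $\tau<\theta_j<1$, then
$$
\theta_j^2+2\nu_j\le\theta_j^2-2\theta_j+4\tau<\tau^2+2\tau=1.
$$
So $(I-\Theta^2-2N)\mathbf 1>0$, and Theorem \ref{Mthm} applies.

Now let $\kappa>2\tau$. We have $r_\infty(\tau)=2\tau$, and $r_\infty(\theta)<2\theta$ for $\tau<\theta<1$. For $\theta$ slightly larger than $\tau$, it follows that $r_\infty(\theta)<r:=\min\{\kappa,2\theta\}$. By Lemma \ref{rm}, $r_n(\theta)<r$ for all large $n$. The proof of Theorem \ref{sharp} with $p=n$ gives a cycle for the matrix \eqref{cyc} with some $\rho<r$. This matrix has $\|S\|_\infty=\rho<\kappa$, and it is strictly diagonally dominant because $\rho-\theta<\theta$.
\end{proof}

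\section{Conclusion}
\label{sec6}

Among matrices of order $n\ge2$ whose inverses have diagonal entries of modulus at least $\theta\in[0,1)$, the condition $\rho(|A^{-1}|)<r$ guarantees global convergence of GNM if and only if $r\le r_n(\theta)$. In that case $n+1$ iterations suffice. For $2\le p\le n$, the same condition excludes cycles of length $p$ if and only if $r\le r_p(\theta)$. In particular, the best replacement for the constant $1/3$ in \cite{G24} is the positive root of $r+\cdots+r^{n-1}=1$. We have not treated the boundary case $\rho(|A^{-1}|)=r_n(\theta)$. For $p\ge3$ the matrices used to prove sharpness are not symmetric, and we leave open the exact thresholds for symmetric $A$.

\end{document}
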